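\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rdds}{\R^{d\times d}_s}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xc}{\mathfrak{X}_c}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
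\newcommand{\sym}{\nabla^s}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fs}{f^{\mathrm{sh}}}
\newcommand{\fl}{f^{\mathrm{lo}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Loss of strong convergence in the optimal control\\ of plasticity with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study small strain elasto plasticity with inertia, linear kinematic hardening and the von Mises flow rule in dimension $d\ge2$. The material is homogeneous and isotropic, its shear wave speed differs from its plastic longitudinal wave speed, and the initial data are zero. We show that the known $H^1$-in-time theory is sharp in three respects. The solution operator is discontinuous in the norm of strong solutions, even along a polynomial curve of smooth, compactly supported volume forces. There is a single such force for which the acceleration and the stress rate have neither higher integrability nor a fractional derivative in $L^2$. Finally, there is an optimal control problem with a smooth nonconvex objective and a unique solution for which the optimal states of the Yosida regularized problems have no subsequence converging strongly in that norm. The cause is a thin shear layer next to an elastic-plastic front that travels at almost the shear wave speed.
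\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the stability of the states in the optimal control problem
\begin{equation}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & \Psi(u,\dot u,q)+\frac\alpha2\|f\|_{\Xc}^2,\qquad f\in\Xc,\\
\text{s.t.}\quad & \rho\ddot u-\dv\sigma=f,\qquad \sigma=\bC(\sym u-z),\\
& \dot z\in A(q),\qquad q=\sigma-\bB z,\\
& (u,\dot u,z)(0)=0 .
\end{aligned}\right.
\end{equation}
The unknowns are the displacement $u$ and the plastic strain $z$ of a body $\Omega\subset\R^d$, and the control $f$ is a volume force. The tensors $\bC$ and $\bB$ describe elasticity and hardening, $\rho$ is the density, and $A$ is the von Mises flow rule. Precise assumptions are collected in Section~\ref{sec:notation}.

We first describe what is known. Building on Gr\"oger \cite{Groger}, Walther \cite{Walther} writes the state equation as an evolution variational inequality for $w=(u,\dot u,q)$ with a maximal monotone operator $\cA$ on an energy space $\cH$. Every force in $H^1(L^2)$ has a state $\cS(f)\in H^1(\cH)$. If $\cA$ is replaced by its Yosida approximation, the regularized states $\cS_\lambda(f)$ converge strongly in $H^1(\cH)$ for fixed $f$ \cite[Proposition~3.18]{Walther}. For varying forces, and in particular for the solutions of the regularized control problems, the convergence obtained in $H^1(\cH)$ is only weak \cite[Theorems~3.17 and~4.2]{Walther}, although the optimal controls converge strongly. Walther explains after Theorem~4.2 that the known route to strong convergence is closed because $\cA$ is not a subdifferential. Whether strong convergence holds is not decided there.

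Without inertia the situation is good. Optimal control of the quasi-static model is studied in \cite{Wachsmuth,MMW}. Strong convergence of the loads in $H^1$ in time implies strong convergence of the states in $H^1$ in time, with or without regularization \cite[Theorems~3.10 and~3.11]{MMW}. For smooth data the stress rate even has half a derivative in time and locally in space, in the sense of Nikolskii; see Frehse and Specovius-Neugebauer \cite{FS} and Bul\'i\v{c}ek, Frehse and Specovius-Neugebauer \cite[Theorem~1.1]{BFS}. For dynamic perfect plasticity, Babadjian, Giacomini and Mora \cite{BGM} prove interior $H^1$ regularity of stress and velocity and give examples of singularities at the boundary. We know of no earlier example in which the solution operator of the dynamic hardening model is discontinuous, or in which smooth data produce rates that are no better than square integrable in the interior.

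We prove that both properties of the quasi-static model are lost with inertia. Our results hold for every admissible domain in dimension $d\ge2$, every $T>0$, and every homogeneous isotropic material whose shear wave speed $c_s$ differs from its plastic longitudinal wave speed $c_p$. The last condition holds whenever the bulk modulus is at least the shear modulus.
\begin{enumerate}
\item There is a curve of $C_c^\infty$ forces $f^\theta$, quadratic in $\theta$, along which $\cS$ is discontinuous in $H^1(\cH)$ at $\theta=0$. A fixed amount of the $L^2$ norms of $\ddot u$ and $\dot\sigma$ concentrates on sets of measure $O(\theta^2)$ (Theorem~\ref{thm:disc}).
\item There is a $C_c^\infty$ force for which, on an interior ball, $\ddot u$ and $\dot\sigma$ lie in no $L^p$ with $p>2$ and have no $L^2$ derivative of any positive order in time or in space (Theorem~\ref{thm:reg}).
\item If $\|f_n-f\|_{L^2}=o(\sqrt{\lambda_n})$, then $\cS_{\lambda_n}(f_n)\to\cS(f)$ in $H^1(\cH)$. This can fail under any bound $M_n\sqrt{\lambda_n}$ with $M_n\to\infty$, even if $f_n\to f$ in $H^1$ in space and time (Theorem~\ref{thm:threshold}).
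\item There is a smooth nonconvex objective, admissible in \cite{Walther}, for which \eqref{eq:P} has a unique solution but no sequence of optimal states of the regularized problems with $\lambda_n\to0$ converges strongly in $H^1(\cH)$ (Theorem~\ref{thm:oc}).
\end{enumerate}

The idea is as follows. A plane longitudinal front separates an elastic region from a region of plastic flow. A superposed shear wave of small amplitude $\theta$ is damped on the plastic side only. If the front speed differs from $c_s$ by $\delta$, the shear wave therefore changes by an amount of order $\theta$ across a layer of width $\delta$. The squared $L^2$ norm of its rate in the layer is of order $\theta^2/\delta$. The shear wave acts back on the front through the yield condition, but only at order $\theta^2$. We show that this feedback can still be controlled for $\delta=K\theta^2$ with a large fixed $K$.

Elastic-plastic fronts are classical objects, see Lee \cite{Lee}. Their admissible speeds under combined stresses were determined by Clifton \cite{Clifton} and Ting \cite{Ting}, and the shear wave speed appears there as an endpoint of the admissible ranges. We do not use these results, since we need a front that is generated by a smooth force.

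Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:state} contains the construction and the first three results. The control problem is treated in Section~\ref{sec:oc}, and Section~\ref{sec:examples} lists materials that are covered and cases that are not.

\section{Notation and Standing Assumptions}\label{sec:notation}

\paragraph{Notation}
We fix $T>0$ and put $\Omega_T:=(0,T)\times\Omega$. Bochner spaces over $(0,T)$ are written $L^2(X)$, $H^1(X)$ and $C(X)$, and $H^1(L^2)$ stands for $H^1(L^2(\Omega;\R^d))$. Further, $\sym$ is the symmetric gradient, $\tau^D$ the deviator of $\tau\in\Rdds$, $B(x,r)$ an open ball and $\one_P$ a characteristic function. The first two unit vectors are $e_1,e_2$, and $C$ is a generic positive constant.

\subsection*{Standing Assumptions}

\paragraph{Domain}
Let $d\ge2$. The bounded Lipschitz domain $\Omega\subset\R^d$ is clamped on a closed boundary part $\Gamma_D$ of positive measure and free of traction elsewhere, with the regularity required in \cite[Section~2]{Walther}. The space $H^1_D(\Omega;\R^d)$ consists of the $H^1$ functions vanishing on $\Gamma_D$, and in the state equation $-\dv$ is the adjoint of $\sym$ on this space. The boundary plays no role in our constructions.

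\paragraph{Coefficients}
Let $\rho,\mu,\kappa,b,\gamma$ be positive constants, $\bC\tau=2\mu\tau^D+\kappa(\tr\tau)I$ and $\bB\tau=b\tau$. The operator $A$ acts pointwise as the normal cone of $\{\tau:|\tau^D|\le\gamma\}$. Thus $\zeta\in A(q)$ means
\begin{equation}\label{eq:flow}
|q^D|\le\gamma,\qquad \zeta=\Lambda q^D\quad\text{for some }\Lambda\ge0\text{ with }\Lambda(\gamma-|q^D|)=0 .
\end{equation}
We abbreviate
\[
h:=2\mu+b,\quad m_1:=\kappa+2\mu\tfrac{d-1}{d},\quad m_2:=\mu,\quad k_1:=2\mu\sqrt{\tfrac{d-1}{d}},\quad k_2:=\sqrt2\,\mu .
\]

\paragraph{Wave speeds}
The speeds of shear waves, of elastic longitudinal waves and of plastic longitudinal waves are given by
\[
\rho c_s^2=\mu,\qquad \rho c_e^2=m_1,\qquad \rho c_p^2=m_1-\frac{k_1^2}{h}=\kappa+\frac{d-1}{d}\,\frac{2\mu b}{2\mu+b}.
\]
With $c_*:=(\|\bC\|/\rho)^{1/2}$ we have $c_s<c_e\le c_*$. Throughout the paper we assume
\begin{equation}\label{eq:nonres}
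c_p\ne c_s ,
\end{equation}
and we put $\varsigma:=\operatorname{sign}(c_p-c_s)$.

\paragraph{Operators}
We recall the setting of \cite{Walther}. Let $\bD:=\bB(\bC+\bB)^{-1}\bC$, $\bE:=\bC(\bC+\bB)^{-1}$ and
\[
\cH:=H^1_D(\Omega;\R^d)\times L^2(\Omega;\R^d)\times L^2(\Omega;\Rdds),\qquad
\|(u,v,q)\|_\cH^2:=\int_\Omega \bD\sym u:\sym u+|v|^2+|q|^2 .
\]
To every $w=(u,v,q)\in\cH$ we associate the stress $\sigma:=\bD\sym u+\bE q$. Put
\[
\cA(w):=\bigl(-v,\,-\dv\sigma,\,A(q)-\bE^\top\sym v\bigr),\qquad Q:=(I,\rho^{-1}I,\bC+\bB),\qquad Rf:=(0,f,0),
\]
where the domain of $\cA$ is given by $v\in H^1_D$, $\dv\sigma\in L^2$ and $|q^D|\le\gamma$. We use the following facts from \cite[Lemmas~3.4 and~3.6, Proposition~3.13, Theorem~3.15]{Walther}. The operator $\cA$ is maximal monotone. The state equation in \eqref{eq:P} is equivalent to
\begin{equation}\label{eq:EVI}
Q^{-1}\dot w+\cA(w)\ni Rf,\qquad w(0)=0,
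\end{equation}
for $w=(u,\dot u,q)$, and the two meanings of $\sigma$ agree. For $f\in H^1(L^2)$ there is a unique solution $\cS(f)\in H^1(\cH)$, and
\begin{equation}\label{eq:apriori}
\|\cS(f)\|_{H^1(\cH)}\le C\bigl(1+\|f\|_{H^1(L^2)}\bigr).
\end{equation}
For $\lambda>0$ and $f\in L^2(\Omega_T;\R^d)$, let $\cS_\lambda(f)\in H^1(\cH)$ be the solution of \eqref{eq:EVI} with the Yosida approximation $\cA_\lambda$ in place of $\cA$. We also write $\cS_0:=\cS$.

\paragraph{Optimization problem}
Let $\alpha>0$ and $\Xc:=H^1(\Omega_T;\R^d)$ with its usual scalar product. This is the first control space of \cite[Example~4.3]{Walther}. An objective $\Psi:L^2(\cH)\to\R$ is \emph{admissible} if it is continuous, weakly lower semicontinuous and bounded from below. These are the assumptions of \cite{Walther}. They are stated there in the variables $(u,v,z)$, which differ from $(u,v,q)$ by a linear isomorphism.

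\section{State Equation}\label{sec:state}

We construct an approximate solution with a thin layer and show that the exact solution is close enough to inherit the layer. The construction takes place in a reference cone and is moved into $\Omega_T$ afterwards.

\subsection{Local Estimate and Plane Waves}

\begin{definition}[Fields and residuals]\label{def:field}
Let $B\subset\R^d$ be a ball. A \emph{field} on $(t_0,t_1)\times B$ is a tuple $(v,\varepsilon,z,\zeta)$ with
\[
v\in H^1((t_0,t_1)\times B;\R^d),\qquad \varepsilon,z\in H^1(t_0,t_1;L^2(B;\Rdds)),\qquad \zeta\in L^2((t_0,t_1)\times B;\Rdds),
\]
such that $\sigma:=\bC(\varepsilon-z)$ has a square integrable distributional divergence and $\zeta\in A(\sigma-bz)$ almost everywhere. Its \emph{residual} is
\[
(\rho\dot v-\dv\sigma,\ \dot\varepsilon-\sym v,\ \dot z-\zeta),
\]
and its \emph{initial value} is $(v,\varepsilon,z)(t_0)$.
\end{definition}

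On every ball in $\Omega$, the state $\cS(f)$ gives the field $(\dot u,\sym u,z,\dot z)$ with residual $(f,0,0)$. The next lemma is the usual energy estimate on a cone; see \cite{BM} for its use in perfect plasticity.

\begin{lemma}[Local stability]\label{lem:local}
Consider two fields on $(t_0,t_1)\times B(\bar x,r)$ with the same initial value, where $r>c_*(t_1-t_0)$. Let $(v,\varepsilon,z,\zeta)$ be their difference and $(r_1,r_2,r_3)$ the difference of their residuals. On $\cD:=\{t_0<t<t_1,\ |x-\bar x|<r-c_*(t-t_0)\}$ we have
\[
\|(v,\varepsilon,z)\|_{L^2(\cD)}\le C(t_1-t_0)\|(r_1,r_2,r_3)\|_{L^2(\cD)},
\]
where $C$ depends only on the coefficients.
\end{lemma}

\begin{proof}
Put $\sigma:=\bC(\varepsilon-z)$, $q:=\sigma-bz$ and $e:=\frac12(\rho|v|^2+\bC^{-1}\sigma:\sigma+b|z|^2)$. Then
\[
\partial_te=\dv(\sigma v)-q:\zeta+v\cdot r_1+\sigma:r_2-q:r_3 .
\]
We have $q:\zeta\ge0$ by monotonicity, and $|\sigma v|\le c_*e$. The weight $\chi_n:=\min\{1,n(r-c_*(t-t_0)-|x-\bar x|)_+\}$ vanishes outside $\cD$ and satisfies $\partial_t\chi_n+c_*|\nabla\chi_n|=0$. Hence
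\[
\frac{d}{dt}\int\chi_ne\le C\Bigl(\int\chi_n|(r_1,r_2,r_3)|^2\Bigr)^{1/2}\Bigl(\int\chi_ne\Bigr)^{1/2}.
\]
We integrate this inequality and let $n\to\infty$.
\end{proof}

The matrices $N_1:=\sqrt{d/(d-1)}\,(e_1\otimes e_1)^D$ and $N_2:=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$ are orthonormal and trace free. For scalar functions $v_i,\varepsilon_i,z_i,\zeta_i$ of $(t,x_1)$, $i=1,2$, we set
\begin{equation}\label{eq:plane}
v=v_1e_1+v_2e_2,\quad \varepsilon=\varepsilon_1\,e_1\otimes e_1+\frac{\varepsilon_2}{\sqrt2}N_2,\quad z=z_1N_1+z_2N_2,\quad \zeta=\zeta_1N_1+\zeta_2N_2 .
\end{equation}
Then $\sigma e_1=\sigma_1e_1+\sigma_2e_2$ and $(\sigma-bz)^D=q_1N_1+q_2N_2$ with
\begin{equation}\label{eq:planeq}
\sigma_i=m_i\varepsilon_i-k_iz_i,\qquad q_i=k_i\varepsilon_i-hz_i .
\end{equation}
In scalar functions we write $x$ for $x_1$. The residual of \eqref{eq:plane} has the components
\begin{equation}\label{eq:planeres}
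\rho\partial_tv_i-\partial_x\sigma_i,\qquad \partial_t\varepsilon_i-\partial_xv_i,\qquad \partial_tz_i-\zeta_i\qquad(i=1,2).
\end{equation}
We call $(v,\varepsilon,z)=(0,\gamma k_1^{-1}e_1\otimes e_1,0)$ the \emph{rest state}. It has $(q_1,q_2)=(\gamma,0)$ and so lies on the yield surface.

\subsection{A Front and its Shear Layer}

Fix a compact interval $\cJ\subset(0,c_e)\setminus\{c_p\}$ that contains $c_s$ in its interior. For a front speed $c\in\cJ$ we put
\[
\xi:=x-ct,\qquad P:=\{(t,x):\varsigma\xi<0\},\qquad D:=\partial_t+c\,\partial_x .
\]
Plastic flow will be confined to $P$. In the next lemma $V$, $W$ and $Z$ are the deviations of $v_1$, $\varepsilon_1$ and $z_1$ from the rest state, and $G$ is the distance to the yield surface. The point is that $\partial_tZ$ jumps across the front although the force $F$ is smooth.

\begin{lemma}[A front generated by a smooth force]\label{lem:front}
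There are constants $\xi_0,\ell_0>0$, functions $\ell,F\in C^\infty(\R^2\times\cJ)$ of $(t,x,c)$ and, for each $c\in\cJ$, locally Lipschitz functions $V,W,Z,G$ on $\R^2$, all vanishing for $t\le0$, such that
\begin{equation}\label{eq:front}
\rho\partial_tV-\partial_x(m_1W-k_1Z)=F,\quad \partial_tW=\partial_xV,\quad \partial_tZ=\ell\one_P,\quad k_1W-hZ=-G .
\end{equation}
For $t\le1$ we have $\ell\ge0$, $G\ge0$ and $G\one_P=0$, and $\ell$, $\nabla_{t,x}\ell$ and $G$ are bounded uniformly in $c$. Moreover, $\ell\ge\ell_0$ for $\frac14\le t\le1$ and $|\xi|\le\xi_0$.
\end{lemma}

\begin{proof}
Let $j(t):=e^{-1/t}$ for $t>0$ and $j(t):=0$ otherwise. Put $\Phi:=j(t)\xi^3$, $\Box_e:=\partial_t^2-c_e^2\partial_x^2$ and $\Box_p:=\partial_t^2-c_p^2\partial_x^2$. For $0<t\le1$ and $k\le3$ we have $|j^{(k)}(t)|\le Ct^{-2k}j(t)$. In the region $|\xi|\le32\xi_0t^2$, $0<t\le1$, this gives
\[
\partial_t\Box_e\Phi=j\,\bigl(6c(c_e^2-c^2)+O(\xi_0)\bigr),\qquad
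-\Box_p\Phi=j\,\xi\,\bigl(6(c_p^2-c^2)+O(\xi_0)\bigr),
\]
uniformly in $c\in\cJ$. Fix $\xi_0$ so small that the first bracket has a positive lower bound and the second has the sign $\varsigma$. Take $\chi_0\in C_c^\infty((-1,1);[0,1])$ with $\chi_0=1$ on $[-\frac12,\frac12]$, and let $\chi:=\chi_0(\xi/(32\xi_0t^2))$ for $t>0$. Define
\begin{gather*}
\ell:=h^{-1}\chi\,\partial_t\Box_e\Phi,\qquad G:=-(1-\one_P)\chi\,\Box_p\Phi,\qquad Z(t,x):=\int_0^t(\ell\one_P)(s,x)\,ds,\\
W:=\frac{hZ-G}{k_1},\qquad V(t,x):=\int_{-\infty}^x\partial_tW(t,x')\,dx' ,
\end{gather*}
all extended by zero to $t\le0$. The functions $\ell,G,Z$ have bounded support in $x$, locally uniformly in $t$. The derivatives of $\chi$ grow at most like powers of $1/t$, so the factor $j$ makes $\ell$ smooth in $(t,x,c)$. The stated signs and bounds follow, since $\chi=1$ for $t\ge\frac14$ and $|\xi|\le\xi_0$.

Because $\Box_e\Phi$ vanishes on $\{\xi=0\}$, we have
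\[
hZ-\one_P\Box_e\Phi=\int_0^t(\chi-1)\one_P\,\partial_t\Box_e\Phi\,ds,\qquad
G+(1-\one_P)\Box_p\Phi=(1-\chi)(1-\one_P)\Box_p\Phi .
\]
Both right-hand sides are smooth in $(t,x,c)$. Indeed, $(1-\chi)\one_P$ is a smooth function of $\xi/t^2$ with bounded derivatives, and $j$ is flat at $0$. In particular, $Z$, $G$ and $W$ are locally Lipschitz. The function $\one_P\Phi$ is of class $C^2$, so $\one_P\Box_e\Phi=\Box_e(\one_P\Phi)$ and $(1-\one_P)\Box_p\Phi=\Box_p((1-\one_P)\Phi)$. Therefore the distribution
\[
\Xi:=h\Box_pZ-\Box_eG
\]
differs by a smooth function from $\Box_p\Box_e(\one_P\Phi)+\Box_e\Box_p((1-\one_P)\Phi)=\Box_p\Box_e\Phi$. Hence $\Xi$ is smooth in $(t,x,c)$.

Finally, $m_1W-k_1Z=\rho(c_p^2hZ-c_e^2G)/k_1$. So the left-hand side of the first equation in \eqref{eq:front} has the $x$-derivative $\rho\Xi/k_1$, and it vanishes for very negative $x$, locally in $t$. It thus equals the smooth function $F:=\rho k_1^{-1}\int_{-\infty}^x\Xi\,dx'$. This also shows that $\partial_tV$ is locally bounded, so $V$ is locally Lipschitz.
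\end{proof}

We use the front with a small amplitude $a\in(0,a_0]$, where $a_0$ is fixed such that, for $t\le1$ and $c\in\cJ$,
\begin{equation}\label{eq:a0}
aG\le\frac\gamma2\qquad\text{and}\qquad \Lambda:=\frac a\gamma\,\ell\,\one_P\le\frac1{5h}.
\end{equation}
Fix $0<L_0\le\min\{1,\xi_0/9,c_s/12\}$ with $[c_s-L_0,c_s+L_0]\subset\cJ$. For parameters $0<\delta\le L\le L_0$ we set
\[
c:=c_s+\varsigma\delta,\qquad \eta:=x-c_st,\qquad \tau:=\frac{3\delta}{c_s}\le\frac14,\qquad
H:=\frac1\delta\one_{\{|\eta|\le\delta\}}+\frac1L\one_{\{|\eta|\le8L\}} .
\]
Then $P=\{\varsigma\eta<\delta t\}$. Since $|\xi|\le|\eta|+\delta$ for $0\le t\le1$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\ge a\ell_0/\gamma\qquad\text{on }P\cap\{\tfrac14\le t\le1,\ |\eta|\le8L\}.
\end{equation}

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,\frac14]$ and $\beta=1$ on $[\frac12,\infty)$. Fix also $\phi\in C_c^\infty(-8,8)$ with $\phi(s)=s$ on $[-2,2]$ and $-\frac12\le\phi'\le1$. The elastic shear wave $U:=k_2^{-1}\beta(t)L\phi(\eta/L)$ is generated by the force
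\begin{equation}\label{eq:gL}
g_L:=\rho\partial_t^2U-\mu\partial_x^2U=\frac{\rho}{k_2}\bigl(\beta''(t)L\phi(\eta/L)-2c_s\beta'(t)\phi'(\eta/L)\bigr).
\end{equation}
We now solve the shear equations with this force and with the plastic multiplier $\Lambda$ of the front.

\begin{lemma}[Shear layer]\label{lem:shear}
There are Lipschitz functions $\hat v,\hat\varepsilon,\hat z,\tilde\psi$ on $\{t\le1\}$, vanishing for $t\le\frac14$, with the following properties. Here $\hat\sigma:=\mu\hat\varepsilon-k_2\hat z$ and $\psi:=k_2\hat\varepsilon-h\hat z$, and $C$ may depend on $a$ but not on $\delta$ or $L$.
\begin{enumerate}
\item[(i)] $\rho\partial_t\hat v-\partial_x\hat\sigma=g_L$, $\ \partial_t\hat\varepsilon=\partial_x\hat v$ and $\partial_t\hat z=\Lambda\psi$.
\item[(ii)] $|\psi|\le|\tilde\psi|\le\frac54$, and $\tilde\psi=\psi$ on $P$.
\item[(iii)] $|D\tilde\psi|\le C$ and $|\partial_t\tilde\psi|\le C(1+\Lambda H)$ almost everywhere.
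\item[(iv)] If $\frac12<t<\frac34$ and $\delta<\eta<2\delta$, then $|\hat v(t+\tau,x)-\hat v(t,x)|\ge C^{-1}-C\delta$. The same holds for $\hat\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.}
We work with bounded Borel functions on $\{t\le1\}$ that vanish for $t\le0$. On this space let
\[
(I_\pm\varphi)(t,x):=\int_0^\infty\varphi(t-s,x\mp c_ss)\,ds,\qquad (I_0\varphi)(t,x):=\int_0^\infty\varphi(t-s,x)\,ds .
\]
These operators have norm at most one for the supremum norm. Put $\psi^0:=k_2\partial_xU=\beta(t)\phi'(\eta/L)$. By \eqref{eq:a0} and $h=2\mu+b$, the equation
\begin{equation}\label{eq:psi}
\psi=\psi^0-\mu Y_+-\mu Y_--bY_0,\qquad Y_\bullet:=I_\bullet(\Lambda\psi),
\end{equation}
is a fixed point problem with contraction constant $\frac15$, so it has a unique solution. The operators only use earlier times, $|\psi^0|\le\beta$, and $\beta$ is nondecreasing. Therefore
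\begin{equation}\label{eq:psibound}
|\psi|\le\tfrac54\beta(t),\qquad|\psi-\psi^0|\le\tfrac14\beta(t).
\end{equation}
Define
\[
\hat z:=Y_0,\quad \hat\sigma:=\mu\partial_xU-\frac{k_2}2(Y_++Y_-),\quad \hat v:=\partial_tU+\frac{k_2}{2\rho c_s}(Y_+-Y_-),\quad\hat\varepsilon:=\frac{\hat\sigma+k_2\hat z}{\mu}.
\]
Then $k_2\hat\varepsilon-h\hat z=\psi$ by \eqref{eq:psi} and $k_2^2=2\mu^2$. Assertion (i) follows from $(\partial_t\pm c_s\partial_x)Y_\pm=\partial_tY_0=\Lambda\psi$.

\emph{Step 2: Derivatives.}
The shift $(\mathsf T_s\varphi)(t,x):=\varphi(t-s,x-cs)$, $s>0$, commutes with $I_\pm$ and $I_0$ and leaves $\one_P$ invariant. We have $|\mathsf T_s\Lambda-\Lambda|\le Cs$, and $|\mathsf T_s\psi^0-\psi^0|\le Cs$ because $\delta\le L$. Hence \eqref{eq:psi} gives
\[
\|\mathsf T_s\psi-\psi\|_\infty\le Cs+\tfrac15\|\mathsf T_s\psi-\psi\|_\infty .
\]
So $\psi$, $Y_\pm$ and $Y_0$ are uniformly Lipschitz in the direction $(1,c)$. In addition, $Y_-$ and $Y_0$ are uniformly Lipschitz in the directions $(1,-c_s)$ and $(1,0)$, respectively. These directions are uniformly transversal to $(1,c)$, and thus
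\begin{equation}\label{eq:Ylip}
Y_-\text{ and }Y_0\text{ are Lipschitz with constant }C .
\end{equation}
For $Y_+$ we use the coordinates $(t,\eta)$, in which $Y_+(t,\eta)=\int_0^t(\Lambda\psi)(s,\eta)\,ds$. Let $\eta<\eta'$. The values $\one_P(s,\eta)$ and $\one_P(s,\eta')$ differ only if $\varsigma\delta s\in[\eta,\eta']$. Therefore
\[
\int_0^1|\Lambda(s,\eta)-\Lambda(s,\eta')|\,ds+\sup_{s\le1}|\psi^0(s,\eta)-\psi^0(s,\eta')|\le C\int_\eta^{\eta'}(1+H).
\]
By \eqref{eq:psi} and \eqref{eq:Ylip}, the number $m:=\sup_{t\le1}|Y_+(t,\eta)-Y_+(t,\eta')|$ satisfies $m\le C\int_\eta^{\eta'}(1+H)+\frac15m$. It follows that $Y_+$ and $\psi$ are Lipschitz, and that $|\nabla_{t,x}\psi|\le C(1+H)$.

\emph{Step 3: The function $\tilde\psi$.}
Put $\tilde\psi:=\psi$ on $P$ and $\tilde\psi:=\psi-\psi^0+\beta$ outside $P$. On the front $\psi^0=\beta$, since $|\eta|\le\delta\le L$ there for $0\le t\le1$. So $\tilde\psi$ is Lipschitz. Outside $P$, \eqref{eq:psibound} and $-\frac12\beta\le\psi^0\le\beta$ give
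\[
\tilde\psi-\psi=\beta-\psi^0\ge0,\qquad \tilde\psi+\psi=\beta+\psi^0+2(\psi-\psi^0)\ge0,\qquad\tilde\psi\le\tfrac54 .
\]
This proves (ii).

If $(t,\eta)\notin P$, then $(s,\eta)\notin P$ for all $s\le t$. Hence $Y_+=0$ outside $P$, and there $\tilde\psi=\beta-\mu Y_--bY_0$ has a uniformly bounded gradient. On $P$, the bounds in (iii) follow from Step~2 and \eqref{eq:Lambda}, because $\psi=0$ for $t\le\frac14$.

\emph{Step 4: The layer.}
Let $\frac12\le t\le1$. If $\delta<\varsigma\eta<2\delta$, then $Y_+(t,\eta)=0$. If $-2\delta<\varsigma\eta<-\delta$, then $(s,\eta)\in P$ and $\psi^0(s,\eta)=\beta(s)$ for all $s\in[0,t]$. In this case \eqref{eq:Lambda} and \eqref{eq:psibound} yield
\[
Y_+(t,\eta)\ge\frac{3a\ell_0}{4\gamma}\int_0^{1/2}\beta(s)\,ds>0 .
\]
Passing from $(t,x)$ to $(t+\tau,x)$ lowers $\eta$ by $3\delta$. So one of the two points in (iv) is of the first kind and the other is of the second kind. The derivatives $\partial_tU$ and $\partial_xU$ take the same values at both points, and $Y_-$ changes by at most $C\delta$. This proves (iv).
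\end{proof}

\subsection{Concentration}

Let
\[
\cC:=\{(t,x):0<t<1,\ |x|<c_*(3-t)\}\subset\R\times\R^d,\qquad \Sigma_\delta:=\{(t,x)\in\cC:|x_1-c_st|<2\delta\}.
\]
With $F$ from Lemma~\ref{lem:front}, put $F^\circ:=F|_{c=c_s}$ and $F':=\varsigma\,\partial_cF|_{c=c_s}$. The next proposition is the core of the paper. It is stated for all functions close to the solution, so that it also applies to regularized states.

\begin{proposition}[Concentration of the rates]\label{prop:conc}
For every $a\in(0,a_0]$ there are $K\ge1$ and $\theta_0>0$ with $K\theta_0^2\le L_0$ such that the following holds. Let $0<|\theta|\le\theta_0$, $\delta:=K\theta^2$, $L\in[\delta,L_0]$ and
\[
F^{a,\theta,L}:=a(F^\circ+K\theta^2F')\,e_1+\theta g_L\,e_2 .
\]
Consider a field on $(0,1)\times B(0,3c_*)$ whose initial value is the rest state and whose residual equals $(F^{a,\theta,L},0,0)$ in $\cC$. Let $X$ be its velocity $v$ or its stress $\sigma$. Then every $\tilde X$ with $\partial_t\tilde X\in L^2(\cC)$ and $\|\tilde X-X\|_{L^2(\cC)}\le\theta^2$ satisfies
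\[
\|\partial_t\tilde X\|_{L^2(\Sigma_\delta)}\ge\frac{c_s}{3K}.
\]
\end{proposition}

\begin{proof}
We assume $K\ge1$, $|\theta|\le\min\{\gamma/2,1/K\}$ and $K\theta^2\le L_0$. All constants in this proof, including those in $O(\cdot)$, may depend on $a$ but not on $K$, $\theta$ or $L$.

\emph{Step 1: An approximate solution.}
The shear stress lowers the longitudinal yield limit. We account for this by
\[
y:=\gamma-\sqrt{\gamma^2-\theta^2\tilde\psi^2}\in[0,\gamma/2].
\]
Lemma~\ref{lem:shear} gives
\begin{equation}\label{eq:y}
y+|Dy|\le C\theta^2,\qquad|\partial_ty|\le C\theta^2(1+\Lambda H).
\end{equation}
Since $c_p\notin\cJ$, the numbers
\[
n_\varepsilon:=\frac{k_1}{h\rho(c_p^2-c^2)},\qquad n_z:=\frac{1+k_1n_\varepsilon}{h}
\]
are bounded uniformly in $c\in\cJ$. They satisfy
\begin{equation}\label{eq:n}
m_1n_\varepsilon-k_1n_z=\rho c^2n_\varepsilon,\qquad k_1n_\varepsilon-hn_z=-1 .
\end{equation}
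In \eqref{eq:plane} we choose
\begin{gather*}
v_1:=aV-cn_\varepsilon y,\qquad\varepsilon_1:=\frac\gamma{k_1}+aW+n_\varepsilon y,\qquad z_1:=aZ+n_zy,\\
(v_2,\varepsilon_2,z_2):=\theta(\hat v,\hat\varepsilon,\hat z).
\end{gather*}
By \eqref{eq:planeq}, \eqref{eq:front} and \eqref{eq:n}, we have $q_1=\gamma-aG-y\in[0,\gamma-y]$ and $q_2=\theta\psi$. Lemma~\ref{lem:shear}(ii) shows that $q_1^2+q_2^2\le\gamma^2$, with equality on $P$. We complete the definition by
\[
\zeta_i:=(1+\nu)\Lambda q_i,\qquad \nu:=\frac{n_zH\,\partial_ty}{\gamma(1+\Lambda H)} .
\]
By \eqref{eq:y} and $H\le2/\delta$, we have $|\nu|\le C\theta^2H\le2C/K$. From now on let $K$ be so large that $|\nu|\le1$. Then \eqref{eq:flow} holds, because $\Lambda$ vanishes outside $P$. We have thus defined a field whose initial value is the rest state.

\emph{Step 2: Its residual.}
Using \eqref{eq:front}, \eqref{eq:n}, Lemma~\ref{lem:shear}(i) and $\Lambda G=0$, we compute the components \eqref{eq:planeres}:
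\begin{align*}
\rho\partial_tv_1-\partial_x\sigma_1&=aF-\rho cn_\varepsilon Dy,&\rho\partial_tv_2-\partial_x\sigma_2&=\theta g_L,\\
\partial_t\varepsilon_1-\partial_xv_1&=n_\varepsilon Dy,&\partial_t\varepsilon_2-\partial_xv_2&=0,\\
\partial_tz_1-\zeta_1&=\frac{n_z\partial_ty}{1+\Lambda H}+(1+\nu)\Lambda y,&\partial_tz_2-\zeta_2&=-\theta\nu\Lambda\psi .
\end{align*}
On $\cC$ we have $F=F^\circ+\delta F'+O(\delta^2)$, and $\delta^2=K^2\theta^4\le\theta^2$. The terms containing $y$ in the left column are $O(\theta^2)$ by \eqref{eq:y}. For the last term, $\|H\|_{L^2(\cC)}\le C\delta^{-1/2}$ gives
\[
\|\theta\nu\Lambda\psi\|_{L^2(\cC)}\le C|\theta|^3\delta^{-1/2}\le C\theta^2 .
\]
So the residual differs from $(F^{a,\theta,L},0,0)$ by at most $C\theta^2$ in $L^2(\cC)$. Let $\bar X$ be the velocity or the stress of the approximate solution, according to the choice of $X$. Lemma~\ref{lem:local} and the assumption on $\tilde X$ give
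\begin{equation}\label{eq:close}
\|\tilde X-\bar X\|_{L^2(\cC)}\le C_1\theta^2 ,
\end{equation}
with $C_1$ independent of $K$.

\emph{Step 3: The layer survives.}
Consider
\[
E:=\{(t,x):\tfrac12<t<\tfrac34,\ \delta<x_1-c_st<2\delta,\ |(x_2,\dots,x_d)|<c_*\}.
\]
Its measure is a fixed multiple of $\delta$. For $(t,x)\in E$ and $0\le s\le\tau$ we have $(t+s,x)\in\Sigma_\delta$, because $\delta\le c_s/12$. One component of $\bar X$ is $\theta\hat v$ or $\theta\hat\sigma$. If $\delta$ is below a threshold that depends only on $a$, Lemma~\ref{lem:shear}(iv) therefore gives
\[
\|\bar X(\cdot+\tau)-\bar X\|_{L^2(E)}\ge C_2^{-1}|\theta|\sqrt\delta=C_2^{-1}\sqrt K\,\theta^2 .
\]
Together with \eqref{eq:close} we obtain
\[
\tau\|\partial_t\tilde X\|_{L^2(\Sigma_\delta)}\ge\|\tilde X(\cdot+\tau)-\tilde X\|_{L^2(E)}\ge\bigl(C_2^{-1}\sqrt K-2C_1\bigr)\theta^2 .
\]
Now fix $K$ so large that the bracket is at least one. Then fix $\theta_0$ such that all smallness conditions above hold. Since $\tau=3K\theta^2/c_s$, the assertion follows.
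\end{proof}

\subsection{Discontinuity and Optimal Regularity}

We now place scaled copies of $\cC$ in $\Omega_T$. Fix a ball $B_0=B(\bar x_0,r_0)$ such that $B(\bar x_0,2r_0)$ is compactly contained in $\Omega$, and a time $t_*\in(0,T/2)$ with $c_*t_*\le r_0$. Let $\chi_\Omega\in C_c^\infty(\Omega)$ be equal to one on $B(\bar x_0,2r_0)$. The rest state is reached by the preloading
\[
u^{\rm pre}:=\frac\gamma{k_1}\beta(t/t_*)\,x_1e_1,\qquad f^{\rm pre}:=\chi_\Omega\,\rho\,\partial_t^2u^{\rm pre}\in C_c^\infty(\Omega_T;\R^d).
\]

\begin{definition}[Cells]
Fix $\chi_\cC\in C_c^\infty((-1,2)\times B(0,4c_*))$ with $\chi_\cC=1$ on $\cC$. A \emph{cell} is a pair $(\bar x,r)$ with $0<r\le t_*/4$ and $B(\bar x,5c_*r)\subset B_0$. Cells are \emph{disjoint} if these balls are. For a cell and a smooth vector field $\tilde F$ that vanishes for $t\le0$, we put
\[
\Theta(t,x):=(t_*-r+rt,\ \bar x+rx),\qquad \cT\tilde F:=r^{-1}(\chi_\cC\tilde F)\circ\Theta^{-1}.
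\]
\end{definition}

The support of $\cT\tilde F$ lies in $[t_*-r,t_*+r]\times B(\bar x,4c_*r)$. The \emph{pullback} of a field is $(v,\varepsilon,z,r\zeta)\circ\Theta$. It is again a field because the values of $A$ are cones. Its residual is $r$ times the original residual, composed with $\Theta$.

\begin{lemma}[Cells do not interact]\label{lem:cells}
Let $(\bar x_n,r_n)$, $n\ge1$, be finitely or countably many pairwise disjoint cells. Let $F_n$ be smooth vector fields vanishing for $t\le0$ such that $f:=f^{\rm pre}+\sum_n\cT_nF_n$ belongs to $H^1(L^2)$. Then, for each $n$, the pullback of the field of $\cS(f)$ to $(0,1)\times B(0,3c_*)$ under $\Theta_n$ has the rest state as its initial value and the residual $(F_n,0,0)$ in $\cC$.
\end{lemma}

\begin{proof}
The cone $\cD_n:=\{0<t<t_*,\ |x-\bar x_n|<c_*(2r_n+t_*-t)\}$ has its base in $B(\bar x_0,2r_0)$, and its part with $t>t_*-r_n$ is $\Theta_n(\cC)$. If a point of $\cD_n$ lies in the support of $\cT_mF_m$, then $t\ge t_*-r_m$. This implies $|\bar x_n-\bar x_m|<c_*(2r_n+5r_m)$, and hence $m=n$. As $f^{\rm pre}=0$ for $t\ge t_*/2$, the claim on the residual follows.

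On the part of $\cD_n$ with $t<t_*-r_n$ we have $f=\rho\partial_t^2u^{\rm pre}$. The tuple $(\partial_tu^{\rm pre},\sym u^{\rm pre},0,0)$ is a field, since it has $(q_1,q_2)=(\gamma\beta(t/t_*),0)$. Its residual is $(\rho\partial_t^2u^{\rm pre},0,0)$. By Lemma~\ref{lem:local}, the two fields have the same $(v,\varepsilon,z)$ on this part of $\cD_n$. By continuity in time, $\cS(f)$ is in the rest state on $B(\bar x_n,3c_*r_n)$ at time $t_*-r_n$.
\end{proof}

\begin{theorem}[Discontinuity of the solution operator]\label{thm:disc}
Under the standing assumptions, there are $f^0,\fs,\fl\in C_c^\infty(\Omega_T;\R^d)$, constants $\theta_0,c_0,C>0$ and sets $E_\theta\subset\Omega_T$ with $|E_\theta|\le C\theta^2$ such that the following holds for
\[
f^\theta:=f^0+\theta\fs+\theta^2\fl,\qquad0<|\theta|\le\theta_0 .
\]
Every $w=(u,v,q)\in H^1(\cH)$ with $\|w-\cS(f^\theta)\|_{L^2(\cH)}\le c_0\theta^2$ satisfies
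\begin{equation}\label{eq:conc}
\|\dot v\|_{L^2(E_\theta)}\ge c_0\qquad\text{and}\qquad\|\dot\sigma\|_{L^2(E_\theta)}\ge c_0 .
\end{equation}
In particular, if $0\ne\theta_n\to0$, then neither the accelerations nor the stress rates of $\cS(f^{\theta_n})$ have a subsequence converging in $L^2(\Omega_T)$. Hence $\theta\mapsto\cS(f^\theta)\in H^1(\cH)$ is discontinuous at $0$. The forces $f^0$ and $\fl$ are parallel to $e_1$, and $\fs\ne0$ is parallel to $e_2$.
\end{theorem}

\begin{proof}
Take one cell, $a=a_0$, and $K,\theta_0$ from Proposition~\ref{prop:conc}. For $L\in[K\theta^2,L_0]$ put
\begin{equation}\label{eq:fthetaL}
f^{\theta,L}:=f^{\rm pre}+\cT F^{a_0,\theta,L}=f^0+\theta\,\cT(g_Le_2)+\theta^2\fl ,
\end{equation}
where $f^0:=f^{\rm pre}+a_0\cT(F^\circ e_1)$ and $\fl:=a_0K\cT(F'e_1)$. Let $\fs:=\cT(g_{L_0}e_2)$, so that $f^\theta=f^{\theta,L_0}$. Evaluating \eqref{eq:gL} at $\eta=0$ shows that $\fs\ne0$.

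Let $E_\theta:=\Theta(\Sigma_{K\theta^2})$. The maps $w\mapsto v$ and $w\mapsto\sigma$ are bounded from $\cH$ to $L^2$. Hence Lemma~\ref{lem:cells} and Proposition~\ref{prop:conc}, applied to $\tilde X=v\circ\Theta$ and to $\tilde X=\sigma\circ\Theta$, give \eqref{eq:conc} with a suitable $c_0$. For later use we note that the argument applies to every $f^{\theta,L}$, with the same $c_0$ and $E_\theta$.

Finally, if $X_n\to X$ in $L^2(\Omega_T)$ and $|E_{\theta_n}|\to0$, then $\|X_n\|_{L^2(E_{\theta_n})}\to0$. So \eqref{eq:conc} excludes convergent subsequences.
\end{proof}

The amplitude $a$ in Proposition~\ref{prop:conc} may be arbitrarily small. This allows us to combine infinitely many layers in one smooth force.

\begin{theorem}[No higher regularity for smooth forces]\label{thm:reg}
Let the standing assumptions hold, and let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(s)\to0$ as $s\to0$. Then there are $f\in C_c^\infty(\Omega_T;\R^d)$, numbers $s_n\in(0,1)$ with $s_n\to0$, and $b_n\in\R$ such that the state $\cS(f)$ satisfies
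\begin{equation}\label{eq:omega}
\min\bigl\{\|\ddot u\|_{L^2(E_n)},\|\dot\sigma\|_{L^2(E_n)}\bigr\}\ge\omega(s_n)
\end{equation}
for all $n$, where $E_n:=\{(t,x)\in(0,T)\times B_0:|x_1-c_st-b_n|<s_n\}$.

In particular, there is $f\in C_c^\infty(\Omega_T;\R^d)$ such that, for all $p>2$ and $s>0$, neither $\ddot u$ nor $\dot\sigma$ belongs to any of the spaces
\[
L^2(0,T;L^p(B_0)),\qquad L^2(0,T;H^s(B_0)),\qquad H^s(0,T;L^2(B_0)).
\]
\end{theorem}

\begin{proof}
Take pairwise disjoint cells $(\bar x_n,r_n)$, $n\ge1$. Choose $a_n\in(0,a_0]$ with $\|a_n\cT_n(F^\circ e_1)\|_{C^n}<2^{-n}$, and let $K_n$ be the constant of Proposition~\ref{prop:conc} for $a_n$. Then choose $\theta_n>0$ so small that the proposition applies, that $\|\cT_nF^{a_n,\theta_n,L_0}\|_{C^n}<2^{-n}$, and that
\[
s_n:=2r_nK_n\theta_n^2<\frac1n,\qquad\omega(s_n)\le r_n^{(d-1)/2}\frac{c_s}{3K_n}.
\]
The series in $f:=f^{\rm pre}+\sum_n\cT_nF^{a_n,\theta_n,L_0}$ converges in every $C^k$. Its terms are supported in $[\frac34t_*,\frac54t_*]\times\overline{B_0}$, so $f\in C_c^\infty(\Omega_T;\R^d)$. For a suitable $b_n$ we have $\Theta_n(\Sigma_{K_n\theta_n^2})\subset E_n$. Lemma~\ref{lem:cells}, Proposition~\ref{prop:conc} with $\tilde X=X$, and a change of variables give \eqref{eq:omega}.

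For the last assertion take $\omega(s)=1/\log(1/s)$. The sections of $E_n$ at fixed $t$ and at fixed $x$ have measure at most $Cs_n$. By H\"older's inequality, every $X$ in $L^2(0,T;L^p(B_0))$ or in $L^2(B_0;L^p(0,T))$ with $p>2$ satisfies $\|X\|_{L^2(E_n)}\le Cs_n^{1/2-1/p}$. By \eqref{eq:omega}, this is impossible for $\ddot u$ and $\dot\sigma$. Finally, each of the spaces $L^2(0,T;H^s(B_0))$ and $H^s(0,T;L^2(B_0))=L^2(B_0;H^s(0,T))$ embeds into one of these two spaces for some $p>2$.
\end{proof}

\subsection{Regularization and Convergence Results}

The following lemma, and part (i) of the theorem after it, use the classical argument for fixed data from \cite[Proposition~3.11]{Brezis} and \cite[Proposition~3.5]{MMW}. We only keep track of the forces.

\begin{lemma}[Error of the Yosida approximation]\label{lem:yosida}
There is a constant $C$ such that, for all $\lambda\ge0$ and all $f,g\in H^1(L^2)$,
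\begin{align}
\|\cS_\lambda(g)-\cS_\lambda(f)\|_{C(\cH)}&\le C\|g-f\|_{L^2(\Omega_T)},\label{eq:lip}\\
\|\cS_\lambda(g)-\cS(f)\|_{C(\cH)}&\le C\bigl(\sqrt\lambda\,(1+\|f\|_{H^1(L^2)})+\|g-f\|_{L^2(\Omega_T)}\bigr).\label{eq:yos}
\end{align}
\end{lemma}

\begin{proof}
Estimate \eqref{eq:lip} follows by testing the difference of the equations with the difference of the states. For \eqref{eq:yos} let $\lambda>0$, $w:=\cS(f)$ and $w_\lambda:=\cS_\lambda(g)$. Put $\fa:=Rf-Q^{-1}\dot w\in\cA(w)$ and $\fa_\lambda:=\cA_\lambda(w_\lambda)\in\cA(w_\lambda-\lambda\fa_\lambda)$. Monotonicity gives
\begin{equation}\label{eq:yosenergy}
\frac12\frac d{dt}\bigl(Q^{-1}(w_\lambda-w),w_\lambda-w\bigr)_\cH+\lambda(\fa_\lambda-\fa,\fa_\lambda)_\cH\le(g-f,v_\lambda-v)_{L^2(\Omega)} .
\end{equation}
We integrate in time and use $(\fa_\lambda-\fa,\fa_\lambda)_\cH\ge-\frac14\|\fa\|_\cH^2$, \eqref{eq:apriori} and Young's inequality.
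\end{proof}

\begin{theorem}[Threshold for strong convergence]\label{thm:threshold}
Let the standing assumptions hold, and let $\lambda_n\searrow0$.
\begin{enumerate}
\item[(i)] If $f,f_n\in H^1(L^2)$ and $\|f_n-f\|_{L^2(\Omega_T)}=o(\sqrt{\lambda_n})$, then $\cS_{\lambda_n}(f_n)\to\cS(f)$ in $H^1(\cH)$.
\item[(ii)] For every positive sequence $M_n\to\infty$ there are $f_n\in C_c^\infty(\Omega_T;\R^d)$ with $f_n\to f^0$ in $\Xc$ and $\|f_n-f^0\|_{L^2(\Omega_T)}\le M_n\sqrt{\lambda_n}$ such that no subsequence of $\cS_{\lambda_n}(f_n)$ converges in $H^1(\cH)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the notation of the last proof with $g=f_n$. By \eqref{eq:yos}, $\|w_{\lambda_n}-w\|_{C(\cH)}=O(\sqrt{\lambda_n})$. Integrating \eqref{eq:yosenergy} over $(0,T)$ and dividing by $\lambda_n$, we get $(\fa_{\lambda_n}-\fa,\fa_{\lambda_n})_{L^2(\cH)}\le o(1)$. So $\fa_{\lambda_n}$ and $\dot w_{\lambda_n}=Q(Rf_n-\fa_{\lambda_n})$ are bounded in $L^2(\cH)$, and they converge weakly to $\fa$ and $\dot w$. Consequently
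\[
\|\fa_{\lambda_n}-\fa\|^2_{L^2(\cH)}=(\fa_{\lambda_n}-\fa,\fa_{\lambda_n})_{L^2(\cH)}-(\fa_{\lambda_n}-\fa,\fa)_{L^2(\cH)}\le o(1),
\]
which implies $\dot w_{\lambda_n}\to\dot w$ in $L^2(\cH)$.

(ii) After decreasing $M_n$ we may assume $M_n\le\lambda_n^{-1/4}$. Define $\theta_n>0$ and $L_n$ by
\[
\theta_n^2:=M_n^{1/4}\sqrt{\lambda_n},\qquad L_n:=M_n^{1/2}\theta_n^2 .
\]
Both tend to zero, and $L_n\ge K\theta_n^2$ for large $n$. For large $n$ let $f_n:=f^{\theta_n,L_n}$ be given by \eqref{eq:fthetaL}. By \eqref{eq:gL}, $\|\cT(g_Le_2)\|_{L^2(\Omega_T)}\le CL^{1/2}$ and $\|\cT(g_Le_2)\|_{\Xc}\le CL^{-1/2}$. Therefore
\[
\|f_n-f^0\|_{L^2(\Omega_T)}\le CM_n^{1/2}\sqrt{\lambda_n},\qquad\|f_n-f^0\|_{\Xc}\le C\bigl(M_n^{-1/4}+\theta_n^2\bigr).
\]
This gives the required bounds for large $n$, and we put $f_n:=f^0$ for the remaining indices. By \eqref{eq:yos},
\[
\|\cS_{\lambda_n}(f_n)-\cS(f_n)\|_{L^2(\cH)}\le C\sqrt{\lambda_n}=o(\theta_n^2).
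\]
As noted in the proof of Theorem~\ref{thm:disc}, $\cS_{\lambda_n}(f_n)$ then satisfies \eqref{eq:conc} on $E_{\theta_n}$ for large $n$. This excludes convergent subsequences.
\end{proof}

\begin{remark}[Remaining continuity properties]
Interpolation between \eqref{eq:apriori} and \eqref{eq:lip} shows that $\cS$ is continuous from $H^1(L^2)$ to $H^s(0,T;\cH)$ for every $s<1$. So Theorem~\ref{thm:disc} concerns exactly the endpoint $s=1$. Moreover, $\cS:H^1(L^2)\to H^1(\cH)$ is the pointwise limit of the continuous maps $\cS_{\lambda_n}$. By Baire's theorem, it is continuous at every point of a dense $G_\delta$ subset of $H^1(L^2)$.
\end{remark}

\section{Optimal Control}\label{sec:oc}

It remains to show that optimality does not prevent the concentration. For $\lambda\ge0$ consider
\begin{equation}\label{eq:Plambda}
\min_{f\in\Xc}\ J_\lambda(f):=\Psi(\cS_\lambda(f))+\frac\alpha2\|f\|_{\Xc}^2 .
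\end{equation}
For $\lambda=0$ this is \eqref{eq:P}, and for $\lambda>0$ it is the regularized problem of \cite[Section~4.1]{Walther}. If $\Psi$ is admissible, global solutions exist by the direct method, because $\Xc$ embeds compactly into $L^2(\Omega_T;\R^d)$ and \eqref{eq:lip} holds. In this section $\|\cdot\|$ is the norm of $\Xc$, and $f^\theta$ is the curve of Theorem~\ref{thm:disc}, considered for all $\theta\in\R$.

\subsection{Moments of the State}

Let $\cV:=\operatorname{span}\{f^0,\fs,\fl\}$, and let $\Pi$ be the orthogonal projection of $\Xc$ onto $\cV$. It is observed in \cite[Remark~3.7]{Walther} that the relation $v=\dot u$ is lost under regularization. We use this defect to read off $\lambda$ from the state.

\begin{lemma}[Recovering the force and the parameter]\label{lem:moments}
There are bounded linear maps $\pi,\pi^\sharp:L^2(\cH)\to\cV$ and $\fm:L^2(\cH)\to\R$ such that, for all $\lambda\in[0,1]$, $f\in\Xc$ and $w=\cS_\lambda(f)$,
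\[
\pi w=\Pi f+\lambda\pi^\sharp w,\qquad\fm(w)=\lambda\,\fn_\lambda(f).
\]
Here $\fn_\lambda(f)$ is bounded for bounded $f$, uniformly in $\lambda$, and $\fn_\lambda(f)\to1$ as $(\lambda,f)\to(0,f^0)$ in $\R\times\Xc$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$ we have $Rf-Q^{-1}\dot w\in\cA\bigl(w+\lambda(Q^{-1}\dot w-Rf)\bigr)$. With $\sigma^\sharp:=\bD\sym u+\bE(\bC+\bB)^{-1}q$, the first two rows read
\begin{equation}\label{eq:rows}
\dot u-v=\lambda(\rho\dot v-f),\qquad f=\rho\dot v-\dv(\sigma+\lambda\partial_t\sigma^\sharp).
\end{equation}
Let $(\varphi_i)$ be an orthonormal basis of $\cV$, and let $\varphi_i^*:=(1-\partial_t^2-\Delta)\varphi_i\in C_c^\infty(\Omega_T;\R^d)$. Then $(f,\varphi_i)_{\Xc}=\int_{\Omega_T}f\cdot\varphi_i^*$. Testing the second equation in \eqref{eq:rows} with $\varphi_i^*$ gives the first identity with
\[
\pi w:=\sum_i\varphi_i\int_{\Omega_T}\bigl(\sigma:\sym\varphi_i^*-\rho v\cdot\partial_t\varphi_i^*\bigr),\qquad
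\pi^\sharp w:=\sum_i\varphi_i\int_{\Omega_T}\sigma^\sharp:\sym\partial_t\varphi_i^* .
\]

The state $\cS(f^0)$ satisfies $\rho\dot v-f^0\ne0$. Otherwise $\dv\sigma=0$, and therefore
\[
\frac12\frac d{dt}\int_\Omega\bigl(\bC^{-1}\sigma:\sigma+b|z|^2\bigr)=\int_\Omega\bigl(\sigma:\sym v-q:\dot z\bigr)\le0 .
\]
This would force $\sigma=0$, whereas the rest state is attained on a ball by Lemma~\ref{lem:cells}. So we can choose $\varphi\in C_c^\infty(\Omega_T;\R^d)$ with $\int_{\Omega_T}(\rho\dot v-f^0)\cdot\varphi=1$ for this state. Testing the first equation in \eqref{eq:rows} with $\varphi$ gives the second identity with
\[
\fm(w):=-\int_{\Omega_T}(u\cdot\partial_t\varphi+v\cdot\varphi),\qquad\fn_\lambda(f):=-\int_{\Omega_T}(\rho v\cdot\partial_t\varphi+f\cdot\varphi).
\]
We have $\fn_0(f^0)=1$. The remaining assertions follow from Lemma~\ref{lem:yosida} and $\cS_\lambda(0)=0$.
\end{proof}

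\subsection{Approximation of Optimal States}

\begin{theorem}[Optimal states need not converge strongly]\label{thm:oc}
Under the standing assumptions, there is an admissible objective $\Psi$, which is a polynomial in at most four continuous linear functionals on $L^2(\cH)$, with the following properties.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:P} has exactly one global solution, the control $f^0\in C_c^\infty(\Omega_T;\R^d)$.
\item[(ii)] Let $\lambda_n\searrow0$, and let $\bar f_n$ be any global solution of \eqref{eq:Plambda} for $\lambda=\lambda_n$. Then $\bar f_n\to f^0$ in $\Xc$, but the states $\cS_{\lambda_n}(\bar f_n)$ have no subsequence that converges strongly in $H^1(\cH)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The objective.}
Put $\vartheta(f):=(f,\fs)_{\Xc}/\|\fs\|^2$. Since $\fs$ is orthogonal to $f^0$ and $\fl$, we have $\vartheta(f^\theta)=\theta$. Also $\vartheta(\Pi f)=\vartheta(f)$. With a number $M>0$ to be chosen below, define
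\begin{align*}
\Psi_0(g)&:=2\alpha\|g-f^{\vartheta(g)}\|^2+\vartheta(g)^6-\frac\alpha2\|g\|^2\qquad(g\in\cV),\\
\Psi(w)&:=\Psi_0(\pi w)+\fm(w)^2-M\,\fm(w)\,\vartheta(\pi w).
\end{align*}
This function has the stated form, so it is smooth and weakly continuous. With $\theta=\vartheta(\pi w)$ we have
\[
\Psi(w)\ge\theta^6-\alpha\|f^\theta\|^2-\tfrac14M^2\theta^2 .
\]
The right-hand side is bounded from below because $\|f^\theta\|^2\le C(1+\theta^4)$. Hence $\Psi$ is admissible.

Write $r(f):=\|f-f^{\vartheta(f)}\|$. Lemma~\ref{lem:moments} with $\lambda=0$ gives
\begin{equation}\label{eq:J0}
J_0(f)=\frac\alpha2\|f-\Pi f\|^2+2\alpha\|\Pi f-f^{\vartheta(f)}\|^2+\vartheta(f)^6\ge\frac\alpha2r(f)^2+\vartheta(f)^6 ,
\end{equation}
and $J_0(f^\theta)=\theta^6$. This proves (i).

\emph{Step 2: Expansion in $\lambda$.}
By Lemma~\ref{lem:moments}, uniformly on bounded subsets of $\Xc$,
\begin{equation}\label{eq:expansion}
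J_\lambda(f)=J_0(f)+\lambda\,e_\lambda(f)-M\lambda\,\fn_\lambda(f)\vartheta(f)+O(\lambda^2),
\end{equation}
where
\[
e_\lambda(f):=\int_0^1\Psi_0'\bigl(\Pi f+s\lambda\pi^\sharp\cS_\lambda(f)\bigr)\,\pi^\sharp\cS_\lambda(f)\,ds .
\]
By \eqref{eq:lip}, $e_\lambda$ is bounded and Lipschitz on bounded sets, uniformly in $\lambda\in[0,1]$. It does not depend on $M$. For $\|f-f^0\|\le1$ we have $\|f-f^0\|\le r(f)+C|\vartheta(f)|$. So there is a constant $C_0$, independent of $M$ and $\lambda$, with
\begin{equation}\label{eq:C0}
|e_\lambda(f)-e_\lambda(f^0)|\le C_0\bigl(r(f)+|\vartheta(f)|\bigr)\qquad\text{for }\|f-f^0\|\le1 .
\end{equation}
We fix $M:=2C_0+6$.

\emph{Step 3: Location of the minimizers.}
Let $\bar f_\lambda$ be a global minimizer of $J_\lambda$, and put $\theta:=\vartheta(\bar f_\lambda)$ and $r:=r(\bar f_\lambda)$. The minimizers are bounded, since $\Psi$ is bounded from below and $J_\lambda(\bar f_\lambda)\le J_\lambda(0)=\Psi(0)$. Comparing with $f^0$ in \eqref{eq:expansion} gives $J_0(\bar f_\lambda)=O(\lambda)$. By \eqref{eq:J0}, $\bar f_\lambda\to f^0$ in $\Xc$ as $\lambda\to0$.

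Next we compare $\bar f_\lambda$ with $f^s$ for $s=\lambda^{1/5}$. For small $\lambda$, the values of $\fn_\lambda$ at both controls lie in $[\frac12,2]$. We subtract $\lambda e_\lambda(f^0)$ from both sides of $J_\lambda(\bar f_\lambda)\le J_\lambda(f^s)$ and use \eqref{eq:J0}--\eqref{eq:C0}. This yields
\[
\frac\alpha2r^2+\theta^6-C_0\lambda(r+|\theta|)-2M\lambda|\theta|\le\Bigl(1+C_0-\frac M2\Bigr)\lambda^{6/5}+O(\lambda^2)=-2\lambda^{6/5}+O(\lambda^2).
\]
Since $C_0\lambda r\le\frac\alpha4r^2+O(\lambda^2)$, we obtain for small $\lambda$
\[
\frac\alpha4r^2+\lambda^{6/5}\le(C_0+2M)\lambda|\theta| .
\]
Thus $\theta\ne0$ and $\lambda\le C|\theta|^5$, and consequently $r\le C|\theta|^3$.

\emph{Step 4: Concentration.}
By \eqref{eq:yos},
\[
\|\cS_\lambda(\bar f_\lambda)-\cS(f^\theta)\|_{L^2(\cH)}\le C(\sqrt\lambda+r)\le C|\theta|^{5/2}.
\]
As $\lambda\to0$ we have $\theta\to0$, so the right-hand side is eventually at most $c_0\theta^2$. By Theorem~\ref{thm:disc}, the optimal state $\cS_\lambda(\bar f_\lambda)$ satisfies \eqref{eq:conc} on a set whose measure tends to zero. This proves (ii).
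\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Materials}
If $\kappa\ge\mu$, then $c_p>c_s$, so \eqref{eq:nonres} holds for every hardening modulus $b>0$. For $d=2$ this covers all materials with a nonnegative first Lam\'e constant. For $d=3$ it covers all Poisson ratios in $[\frac18,\frac12)$, which includes steel and aluminium. In these cases $\varsigma=1$ and the front of Lemma~\ref{lem:front} is a loading front: plastic flow begins when it passes. If $c_p<c_s$, the same formulas describe an unloading front.

\paragraph{Cases not covered}
For $c_p=c_s$ the front and the correction \eqref{eq:n} degenerate, and we make no claim. Theorem~\ref{thm:threshold} does not decide the borderline case in which $f_n\to f$ in $\Xc$ and $\|f_n-f\|_{L^2(\Omega_T)}$ is exactly of order $\sqrt{\lambda_n}$. Finally, the objective in Theorem~\ref{thm:oc} is nonconvex and was designed for the purpose. It shows that the weak convergence in \cite[Theorem~4.2]{Walther} cannot be replaced by strong convergence under the hypotheses made there. We do not know whether the same failure occurs for a quadratic tracking objective.

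\end{document}
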